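# Staircase Batching for Optimal LLM Inference Latency Near Maximum Throughput

Claude

*Autonomous unpublished manuscript*

## Abstract

Under static batching, a batch of LLM requests occupies the server until its longest request finishes. Grouping requests of similar length recovers the lost throughput, but requests must then wait for suitable partners. Guldogan, Kunde, Lee and Pedarsani showed that, for uniform service times, multi-bin batching comes within $\epsilon$ of the maximum throughput using $O(1/\epsilon)$ bins. We extend this theorem, with the sharp constant, to every service-time density $f$ with a finite moment of order greater than two. We then optimize over all policies. At load $1-\delta$ on a single server, the least possible mean latency is $\Theta(1/\delta)$ for every batch size $B\ge2$. As $\delta\to0$ and $B\to\infty$, it is asymptotic to
$$\frac{25}{108\,\delta}\Big(\int\sqrt f\Big)^2 .$$
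The lower bound holds even for policies that know all future arrivals. We propose Staircase Batching, an online policy that attains it. No multi-bin policy attains a constant below $1/4=27/108$.

## 1 Introduction

Large language model (LLM) servers process requests in batches to make good use of their accelerators. With static batching, a short request keeps its slot until the longest member of its batch ends, and the idle slot time is lost throughput.

Guldogan et al. (2024) address this loss with *multi-bin batching*. Service times are divided into $k$ fixed intervals, and a batch is released whenever one interval has collected $B$ requests. For uniform service times, they compute the resulting throughput and show that $k=O(1/\epsilon)$ bins bring it within $\epsilon$ of the capacity $c_{\max}$. More bins take longer to fill, however. Their latency formula assumes infinitely many servers, and they leave the end-to-end tradeoff between latency and throughput open.

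This leads to our question: what is the least latency at which any policy can sustain throughput $c_{\max}-\epsilon$, and does multi-bin batching achieve it?

To see why it does not, draw each request as a point with its arrival time on the horizontal axis and its service time on the vertical axis. A large batch is then a region of the plane. A request's distance to the top of its region is wasted slot time, and its distance to the right edge is waiting time. Multi-bin batching uses rectangles. In a rectangle of area 3, the two mean distances have product $3/4=27/36$. Now use L-shaped regions made of three unit squares, as in Figure 1. Both mean distances are $5/6$, so the product falls to $25/36$.

```
strip 4 |  .  .  c  c  .  f  f
strip 3 |  .  b  b  c  e  e  f
strip 2 |  a  a  b  d  d  e  .
strip 1 |  .  a  .  .  d  .  .
        +----------------------> arrival time
```
*Figure 1: Squares with the same letter form one batch. The pattern extends to a tiling of the plane.*

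We show that this gain can be realized in the stochastic single-server system, and that no further gain is possible for large batches. Our contributions, with $\Lambda=(\int\sqrt f)^2$, are the following.

- We find the sharp number of bins needed for throughput $c_{\max}-\epsilon$, for a general density and every $B\ge2$ (Theorem 4.2 and Corollary 4.3).
- We show that the optimal mean latency at load $1-\delta$ is $\Theta(1/\delta)$ for every $B\ge2$, and is asymptotic to $25\Lambda/(108\delta)$ for large batches (Theorem 5.2).
- We give an online policy that attains this constant. In the same limit, every multi-bin policy has at least $27/25$ times the optimal latency, whatever its boundaries and service order (Lemma 5.1).

## 2 Related Work

**LLM Batching and Scheduling.** The closest work is Guldogan et al. (2024), whose model we use. Besides the uniform case, they bound the throughput for exponential service times. BucketServe (2025) adjusts length buckets at run time to reduce padding. Yao and Zhou (2026) prove competitive ratios for the throughput of length-aware batching on an offline backlog. Christou et al. (2026) study flow time and lookahead under Poisson arrivals when every batch takes the same time. Nie et al. (2026) study stability under KV-cache constraints. We know of no earlier sharp latency bound over all policies in the present model.

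**Batching Machines and Spatial Queues.** A machine whose batch time is the largest job time is a classical scheduling model (Brucker et al., 1998; Koole and Righter, 2001). We borrow its standard rule of sorting jobs and cutting them into consecutive batches. Tradeoffs between the number of waiting customers and their distance from one another also arise in vehicle routing (Bertsimas and van Ryzin, 1993) and spatial matching (Kanoria, 2021).

**Quantization and Tilings.** Our throughput analysis adapts the companding method of high-resolution quantization (Bennett, 1948; Graf and Luschgy, 2000). L-shaped tiles and the constant $5/(3\sqrt3)$ occur in Wong and Coppersmith's (1974) study of double-loop networks, where the tiles form a lattice. We need a bound for arbitrary point sets, in the spirit of Fejes Tóth's (1953) moment theorem. Its proof uses the partition into staircases, ordered by coordinate sum, that appears in the packing of anchored rectangles (Dumitrescu and Tóth, 2015).

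## 3 Problem Setup and the Staircase Batching Algorithm

**Assumption 3.1.** Requests arrive at an initially empty single server as a Poisson process of rate $\lambda$. The server runs one batch of at most $B\ge2$ requests at a time, without preemption. A batch lasts as long as its largest service time, and its requests leave together.

**Assumption 3.2.** Service times, also called *sizes*, are known on arrival. They are i.i.d. copies of $X>0$, which has distribution function $F$ and density $f$. For some $\gamma>0$, $\mathbb E X^{2+\gamma}<\infty$.

Write
$$m=\mathbb EX,\qquad c_{\max}=\frac Bm,\qquad \lambda=\rho\,c_{\max},\qquad \rho=1-\delta,\qquad \Lambda=\Big(\int_0^\infty\sqrt f\Big)^2 .$$
Sustaining throughput $c_{\max}-\epsilon$ thus corresponds to $\delta=\epsilon/c_{\max}$. Cauchy–Schwarz with weight $1+x^2$ shows that $0<\Lambda<\infty$.

The latency of a request runs from its arrival to its departure. The *mean latency* of a policy is
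$$T=\limsup_{t\to\infty}\frac1{\lambda t}\,\mathbb E\big[\text{total latency of the requests arriving in }[0,t]\big].$$
Let $T^*(B,\delta)$ be the infimum of $T$ over all policies. Policies may randomize, idle, run partial batches and know the entire future.

We will twice use the following partition. For $L=2^{r_0}\ge1$, cut $(0,L]$ into $J$ *blocks* $I_j$ of length $L/J$. Set $p_j=\Pr(X\in I_j)$ and $S=\sum_j\sqrt{p_jL/J}$. Then $S=\int_0^L\sqrt{f_J}$, where $f_J$ is the blockwise average of $f$. Since $f_J\to f$ in $L^1(0,L)$ and $|\sqrt a-\sqrt b|\le\sqrt{|a-b|}$,
$$\lim_{J\to\infty}S^2=\Big(\int_0^L\sqrt f\Big)^2\le\Lambda. \tag{1}$$

### 3.1 Staircase Batching Algorithm

The policy scans each block in the pattern of Figure 1. Each L-shaped region is made slightly too large, so that it usually contains a full batch. Leftover requests and unusually long requests wait in *pools*.

To *flush* a pool, sort its sizes as $y_1\ge y_2\ge\cdots$ and send consecutive groups of $B$ to the server. Each group after the first lasts at most the average size in the preceding group. A flush therefore creates work at most
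$$y_1+\frac1B\sum_i y_i. \tag{2}$$

The parameters are $\zeta\in(0,1/10)$, $L$, $J$, an integer $M$, and offsets $\xi_j\in(0,1)$. For each block with $p_j>0$, let $n_j$ be the least integer satisfying
$$n_j\equiv2\pmod 3,\qquad n_j\ge\frac{5S\sqrt{p_jL/J}}{6(1-5\zeta)m\delta}.$$
Put
$$\eta=B^{-1/3},\qquad \Delta_j=\frac{(1+\eta)B}{\lambda p_j},\qquad \tau_j=Mn_j\Delta_j .$$
In block $j$, choose $x_0<\dots<x_{n_j-1}$ with $F(x_i)=F(\inf I_j)+(i+\xi_j)p_j/n_j$. For $i\ge1$, *strip* $i$ is $(x_{i-1},x_i]$. Strip 0 is the rest of the block. Every strip has probability $p_j/n_j$. Finally, let $K$ be the largest power of two not exceeding $\zeta/\delta$. We take $\delta$ small enough that $K\ge L$.

> **Algorithm 1: Staircase Batching**
>
> 1. Place an arrival of size at most $L$ in its strip. Place an arrival with size in $(2^{r-1},2^r]\subset(L,K]$ in *dyadic pool* $r$. Send an arrival larger than $K$ to the server alone.
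> 2. For each block $j$, at time $s\Delta_j$ for $s=1,2,\dots$, let $i=3s\bmod n_j$ and empty strips $i$ and $i-1$ (indices modulo $n_j$). If $i\ge2$ and at least $B$ requests were collected, send the earliest $B$ to the server as a batch. Put all other collected requests in the pool of block $j$.
> 3. Flush the pool of block $j$ at multiples of $\tau_j$, just after step 2. Flush dyadic pool $r$ at multiples of $\tau'_r=2^{(1+\gamma)r}/\delta$.
> 4. Serve batches in the order in which they are sent.

## 4 Throughput Analysis

We first determine what fixed bins can achieve for a general distribution.

**Definition 4.1.** A multi-bin policy partitions $(0,\infty)$ into finitely many intervals and releases a batch whenever an interval has collected $B$ requests. Its throughput is $B$ divided by its expected batch time. Let $m_k$ be the infimum of the expected batch time over partitions with at most $k$ bins.

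Put $\varphi(v)=v-v^B$ and $\beta_B=\int_0^1\varphi=\frac{B-1}{2(B+1)}$.

**Lemma 4.1.** *The expected batch time of a partition is $m$ plus the sum of the wastes of its bins. A bin $(a,b]$ of probability $p>0$ has waste*
$$w=p\int_a^b\varphi(G(y))\,dy,\qquad G(y)=\frac{F(y)-F(a)}p .$$

*Proof.* The bin produces a fraction $p$ of all batches. Within it, one size has mean $a+\int_a^b(1-G)$, and the maximum of $B$ sizes has mean $a+\int_a^b(1-G^B)$. ∎

**Theorem 4.2.** *Under Assumption 3.2, for every fixed $B\ge2$,*
$$m_k=m+\frac{\beta_B\Lambda+o(1)}k\qquad(k\to\infty).$$

*Proof.* **Lower bound.** Take any sequence of partitions with at most $k$ bins whose total waste $W_k$ is $O(1/k)$. Define $\psi_k=\sqrt w/(b-a)$ on each bounded bin and $\psi_k=0$ on the unbounded bin. Cauchy–Schwarz gives $kW_k\ge(\int\psi_k)^2$.

Fix $x$ with $F'(x)=f(x)>0$, and let $(a,b]$ be its bin. If this bin contains $(x,x+c)$, then $\varphi(v)\ge v(1-v)$ gives
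$$w\ge\int_x^{x+c}\big(F(y)-F(x)\big)\big(F(x+c)-F(y)\big)\,dy>0 .$$
The right side does not depend on $k$, and a similar bound holds for $(x-c,x)$. Since $W_k\to0$, it follows that $b-a\to0$.

Differentiability at $x$ now gives $p=(f(x)+o(1))(b-a)$ and $G(y)=\frac{y-a}{b-a}+o(1)$ uniformly on the bin. Hence $\psi_k(x)\to\sqrt{\beta_Bf(x)}$. Fatou's lemma yields $\liminf kW_k\ge\beta_B\Lambda$.

**Upper bound.** Cut block $I_j$ into $n$ bins of equal length, and let $\bar f$ be the binwise average of $f$. Since $\varphi$ is $B$-Lipschitz, each bin satisfies
$$|w-\beta_Bp(b-a)|\le B(b-a)\int_a^b|f-\bar f| .$$
The block therefore has waste $(\beta_B+o(1))p_jL/(Jn)$ as $n\to\infty$. For a large integer $N$, take $n=\lceil N\sqrt{p_jL/J}/S\rceil$, with one bin if $p_j=0$. This uses at most $N+J$ bins and has total waste $(\beta_BS^2+o(1))/N$.

Next, cut each range $(2^{r-1},2^r]$ with $L\le2^{r-1}<N$ into $\lceil N2^{-r}\rceil$ equal bins. This uses $N/L+O(\log N)$ bins. Since $w\le p(b-a)$, their total waste is at most $2\mathbb E[X^2;X>L]/N$. One last bin takes the remaining sizes and has waste at most $B\,\mathbb E[X;X>N]=o(1/N)$. Thus
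$$\limsup_k k(m_k-m)\le(1+1/L)\big(\beta_BS^2+2\mathbb E[X^2;X>L]\big).$$
Let $J\to\infty$, use (1), and then let $L\to\infty$. ∎

**Corollary 4.3.** *As $\epsilon\to0$, the least number of bins giving throughput $c_{\max}-\epsilon$ is $(1+o(1))\,\beta_B\Lambda c_{\max}/(m\epsilon)$.*

*Proof.* The throughput target holds exactly when the total waste is at most $m\epsilon/(c_{\max}-\epsilon)$. Apply Theorem 4.2. ∎

## 5 Latency Analysis

We now compare all policies at the same throughput, counting both batch formation and queueing at the server. By the *large-batch limit* we mean any sequence with $\delta\to0$ and $B\to\infty$, subject to $B=O(\delta^{-\gamma})$ if $X$ is unbounded. Results in this limit also hold when $\delta\to0$ first and $B\to\infty$ afterwards.

**Lemma 5.1.** *Let $T_{\rm bin}$ be the infimum of the mean latency over multi-bin policies with any boundaries and any service order. For fixed $B$,*
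$$\liminf_{\delta\to0}\delta T_{\rm bin}\ge\frac{(B-1)^2}{4B(B+1)}\Lambda .$$
*In the large-batch limit, $\liminf\delta T_{\rm bin}\ge\Lambda/4$.*

*Proof.* Suppose there are $k$ bins, all of positive probability. A request in a bin of probability $p$ waits $(B-1)/(2\lambda p)$ on average for its batch to fill. Hence $T\ge(B-1)k/(2\lambda)$, as in Guldogan et al. (2024).

Finite latency requires the offered work rate to be at most one, so $m_k-m\le m\delta/\rho$. Theorem 4.2 then gives $k\ge(\beta_B\Lambda-o(1))/(m\delta)$. Substituting $\lambda=\rho B/m$ proves the first claim.

Waste increases with $B$, so the bound on $k$ with $\beta_{B_0}$ in place of $\beta_B$ holds uniformly for $B\ge B_0$. Letting $B_0\to\infty$ proves the second claim. ∎

Our main result is the following.

**Theorem 5.2.** *Suppose Assumptions 3.1 and 3.2 hold.*

*(a) For every fixed $B\ge2$,*
$$\frac{(1-1/B)^4}{48}\Lambda\le\liminf_{\delta\to0}\delta T^*(B,\delta)\le\limsup_{\delta\to0}\delta T^*(B,\delta)<\infty .$$

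*(b) In the large-batch limit,*
$$\delta\,T^*(B,\delta)\longrightarrow\frac{25}{108}\Lambda .$$
*Staircase Batching comes arbitrarily close to this constant with suitable parameters.*

The proof uses three lemmas. The first says that no arrangement of batches improves on Figure 1. Points of the plane are ordered coordinatewise.

**Lemma 5.3.** *Let $R$ be an axis-parallel rectangle of area $A$, and let $P\subset R$ be a finite set containing its upper right corner. Define $d_P(z)=\min\{\|p-z\|_1:p\in P,\ p\ge z\}$. For every $u>0$,*
$$\int_Rd_P\ \ge\ uA-\frac4{25}u^3|P| .$$

*Proof.* List $P$ as $p^1,\dots,p^n$ in nondecreasing order of coordinate sum. Let $S_i$ be the set of $z\in R$ for which $p^i$ is the first listed point with $p^i\ge z$. These sets partition $R$, and $d_P(z)=\|p^i-z\|_1$ on $S_i$.

Let $e_i$ count the maximal elements of $\{p^1,\dots,p^{i-1}\}$ that are at most $p^i$. A point counted once is never maximal again, so $\sum_ie_i\le n$.

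In the coordinates $(x,y)=p^i-z$, the set $S_i$ is, up to a null set, of the form $\{x\ge0,\ 0\le y<H(x)\}$. A nonempty column of $S_i$ ends in one of two ways:

- at the height of one of the $e_i$ counted points;
- at the height of the highest earlier point strictly to the right of $p^i$, or at the bottom of $R$ if there is no such point.

Thus $H$ takes at most $q_i=e_i+1$ nonzero values. Columns with $x>u$ contribute nothing positive to the integral of $u-d_P$, so
$$\int_{S_i}(u-d_P)\le\int_0^u\Big((u-x)H(x)-\frac{H(x)^2}2\Big)dx=\frac{u^3}6-\frac12\int_0^u\big(u-x-H(x)\big)^2dx .$$
The points of $[0,u]$ within distance $s$ of a value of $H$ have measure at most $(2q_i+1)s$. The last integral is therefore at least
$$\int_0^{u/(2q_i+1)}2s\big(u-(2q_i+1)s\big)\,ds=\frac{u^3}{3(2q_i+1)^2}.$$
Hence $\int_{S_i}(u-d_P)\le\frac{u^3}6\big(1-(2q_i+1)^{-2}\big)$. This bound is increasing and concave in $q_i$, and the $q_i$ have average at most 2. Jensen's inequality gives $\int_R(u-d_P)\le n\frac{u^3}6\cdot\frac{24}{25}$. ∎

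To apply this lemma, fix a policy with $T<\infty$, and let $N(t)$ be the number of requests in the system. Since $\int_0^t\mathbb EN(s)\,ds=O(t)$, there is a sequence $t\to\infty$ along which $\mathbb EN(t)=O(1)$. All limits in $t$ are taken along this sequence, with $B$ and $\delta$ fixed.

For every $y>0$, the requests present at time $t$ have expected total size at most $y\,\mathbb EN(t)+\lambda t\,\mathbb E[X;X>y]$. This expected total size is therefore $o(t)$.

Consider the batches completed by time $t$. Batch $b$ has start time $s_b$, duration $a_b$ and $n_b$ members. A completed request $i$ has arrival time $t_i$, size $X_i$ and batch $b(i)$. Since $\sum_ba_b\le t$,
$$\mathbb E\Big[\sum_i(a_{b(i)}-X_i)+\sum_b(B-n_b)a_b\Big]\le Bt-\lambda mt+o(t)=B\delta t+o(t). \tag{3}$$
For $\theta>0$, give each completed request the cost
$$c_i=\delta(s_{b(i)}-t_i)+\frac\theta\delta(a_{b(i)}-X_i).$$
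Define $\Gamma(I)=\liminf_t(\lambda t)^{-1}\mathbb E\sum_{i:X_i\in I}c_i$. By (3), every finite family of disjoint intervals satisfies
$$\sum_I\Gamma(I)\le\delta T+\theta m/\rho. \tag{4}$$

Call a compact interval $I\subset(0,\infty)$ *$\alpha$-flat at level $g>0$* if $\int_I|f-g|\le\alpha g|I|$. Set
$$\kappa_B=\frac{(1-1/B)^2}{2\sqrt3},\qquad\kappa_\infty=\frac5{3\sqrt3}.$$

**Lemma 5.4.** *For every $\sigma>0$ there are $\alpha\in(0,\sigma)$ and $B_0$ with the following property. Given $\theta>0$ and an interval $I$ that is $\alpha$-flat at level $g$, there is $\delta_0>0$ such that, for all $\delta<\delta_0$, all $B\ge2$ and all policies with $T<\infty$,*
$$\Gamma(I)\ge(\kappa-\sigma)\,|I|\sqrt{g\theta m}$$
*holds with $\kappa=\kappa_B$. If $B\ge B_0$, it also holds with $\kappa=\kappa_\infty$.*

Appendix A.1 contains the proof. Inequality (3) forces most batches to be full, which bounds their number. Lemma 5.3 then bounds the cost of the requests they serve.

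**Lemma 5.5.** *For every $\zeta\in(0,1/10)$, the other parameters of Algorithm 1 can be chosen so that, in the large-batch limit,*
$$\limsup\delta T\le\frac{25}{108}\Lambda+O(\zeta),$$
*where the implied constant depends only on $F$ and $\gamma$. For fixed $B$, a policy using only dyadic pools and single-request batches has $T=O(1/\delta)$.*

Appendix A.2 contains the proof. It shows that waiting in the strips produces the leading term, while the pools and the server queue contribute arbitrarily little.

*Proof of Theorem 5.2.* Lemma 5.5 gives both upper bounds. For the lower bounds, take $\kappa=\kappa_B$ in (a) and $\kappa=\kappa_\infty$ in (b). Fix $\sigma\in(0,\kappa)$, and take $\alpha$ from Lemma 5.4.

Almost every $x$ with $f(x)>0$ is a Lebesgue point, so all sufficiently short intervals centered at $x$ are $\alpha$-flat at level $f(x)$. Vitali's covering theorem gives finitely many disjoint $\alpha$-flat intervals with $\sum_I\int_I\sqrt f\ge\sqrt\Lambda-\sigma$. On each of them, Cauchy–Schwarz gives $\int_I\sqrt f\le|I|\sqrt{(1+\alpha)g}$.

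By (4) and Lemma 5.4, every policy satisfies
$$\delta T+\frac{\theta m}\rho\ge(\kappa-\sigma)\sqrt{\theta m}\;\frac{\sqrt\Lambda-\sigma}{\sqrt{1+\sigma}}$$
once $\delta$ is small and, in (b), $B\ge B_0$. Choose $\theta m=\kappa^2\Lambda/4$, pass to the limit, and let $\sigma\to0$. This gives $\liminf\delta T^*\ge\kappa^2\Lambda/4$. Finally, $\kappa_B^2/4=(1-1/B)^4/48$ and $\kappa_\infty^2/4=25/108$. ∎

**Remark 5.1.** By Lemmas 5.1 and 5.5, for every sufficiently large fixed $B$, Staircase Batching has strictly smaller latency than every multi-bin policy at all loads close enough to one. Theorem 5.2(b) also shows that knowledge of future arrivals has no first-order value in the large-batch limit.

## 6 Analysis under Uniformly and Exponentially Distributed Service Times

The table evaluates our results for the two distributions studied by Guldogan et al. (2024). Entries below the first row are leading terms. The bin count is for fixed $B$, and the latencies are for the large-batch limit.

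| | $\mathcal U(l_{\min},l_{\max})$ | $\mathrm{Exp}(\mu)$ |
|---|---|---|
| $\Lambda$ | $l_{\max}-l_{\min}$ | $4/\mu$ |
| Bins needed for throughput $(1-\delta)c_{\max}$ | $\dfrac{B-1}{B+1}\cdot\dfrac{l_{\max}-l_{\min}}{(l_{\max}+l_{\min})\delta}$ | $\dfrac{2(B-1)}{(B+1)\delta}$ |
| Lower bound on multi-bin latency | $\dfrac{l_{\max}-l_{\min}}{4\delta}$ | $\dfrac1{\mu\delta}$ |
| Optimal latency | $\dfrac{25(l_{\max}-l_{\min})}{108\,\delta}$ | $\dfrac{25}{27\mu\delta}$ |

The uniform bin count agrees with their Theorem 4.3. For exponential sizes they give a one-sided throughput bound, whereas Theorem 4.2 gives the exact first-order loss. Since every $\gamma$ is admissible in that case, $B$ may grow as any power of $1/\delta$.

## 7 Conclusion

We determined the latency needed to operate static batching near its maximum throughput. It has order $1/\delta$ for every batch size. For large batches its leading constant is $\frac{25}{108}(\int\sqrt f)^2$, which Staircase Batching attains and fixed bins cannot.

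These results are asymptotic and assume exact knowledge of service times. We have not determined the constant for a fixed $B$, or the batch size at which Staircase Batching overtakes multi-bin batching. Both questions remain open, as does the corresponding tradeoff with noisy length predictions.

## A Appendix

### A.1 Proof of Lemma 5.4

**Rescaling.** Let $\ell=\sqrt{\theta m/(\rho g)}$, and map a pair (size, time) by
$$(x,s)\mapsto\ell^{-1}(\theta x/\delta,\ \delta s).$$
The image of $I\times[0,t]$ is a rectangle $R$ of area $A=\lambda g|I|t/B$. The arrivals with sizes in $I$ become a Poisson process $\Pi$ on $R$. Its intensity is $Bf/g$, which is within $\alpha BA$ of the constant $B$ in $L^1(R)$.

If a completed request has image $z$, and $(a_b,s_b)$ for its batch has image $p$, then $p\ge z$ and $c_i/\ell=\|p-z\|_1$. Also $\ell BA/(\lambda t)\ge|I|\sqrt{g\theta m}$. It therefore suffices to prove
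$$\mathbb E\sum_{i:X_i\in I}c_i/\ell\ \ge\ (\kappa-\sigma)BA-o(t). \tag{5}$$

**Counting batches.** Call a completed batch *relevant* if $a_b\in[\min I,\max I+\sqrt\delta]$, and let $n$ be the number of relevant batches. Let $I'$ be the closed $\sqrt\delta$-neighborhood of $I$. Each of their $Bn$ slots is of one of the following kinds.

- It is empty. By (3), the expected number of these is at most $B\delta t/\min I+o(t)$.
- It holds a request with size in $I'$. The expected number is at most $\lambda t\Pr(X\in I')$.
- It holds a request with $a_b-X_i>\sqrt\delta$. By (3), the expected number is at most $B\sqrt\delta\,t+o(t)$.

Since $\lambda/B=\rho/m$ and $\Pr(X\in I)\le(1+\alpha)g|I|$, it follows that
$$\mathbb En\le(1+2\alpha)A+o(t) \tag{6}$$
for small $\delta$, uniformly in $B$ and the policy.

A completed request with size in $I$ whose batch is not relevant has $c_i/\ell\ge\theta/(\ell\sqrt\delta)$. This bound tends to infinity as $\delta\to0$.

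**The constant $\kappa_\infty$.** Fix $D\ge1$ and $h,\alpha\in(0,1)$. For small $\delta$ and large $t$, both sides of $R$ exceed $D$. Divide $R$ by a grid into congruent *pixels* with side lengths in $[h/2,h]$. Form a set $P$ from two kinds of points, rounding each up to a grid point.

1. For each relevant batch, take the image of $(a_b,s_b)$, moved left to the boundary of $R$ if necessary.
2. Divide $R$ into at most $4A/D^2$ rectangles with sides at most $D$, and take their upper right corners.

Then $|P|\le n+4A/D^2$, and $d_P\le4D$ on $R$.

A completed request whose image lies in the interior of pixel $Q$ satisfies
$$c_i/\ell\ge\sup_Qd_P-4h .$$
If its batch is relevant, the corresponding point of $P$ dominates all of $Q$. Rounding that point and moving within $Q$ each change the distance by at most $2h$. If its batch is not relevant, then $c_i/\ell\ge4D$ for small $\delta$. Summing over requests gives
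$$\sum_{i:X_i\in I}\frac{c_i}\ell\ge B\int_Rd_P-4D\sum_Q\big|\Pi(Q)-B|Q|\big|-4h\,\Pi(R)-4D\,N(t).$$

There are at most $4A/h^2$ pixels, and $\mathbb E\Pi(R)\le2BA$. The Poisson variance formula and Cauchy–Schwarz give
$$\mathbb E\sum_Q\big|\Pi(Q)-B|Q|\big|\le\alpha BA+\sum_Q\sqrt{\mathbb E\Pi(Q)}\le BA\Big(\alpha+\frac3{h\sqrt B}\Big).$$

Apply Lemma 5.3 on each sample path with $u=5/(2\sqrt3)$. For this value, $4u^3/25=u/3<1/2$ and $2u/3=\kappa_\infty$. Using (6), we obtain
$$\mathbb E\sum_{i:X_i\in I}\frac{c_i}\ell\ge BA\Big(\kappa_\infty-\alpha-\frac2{D^2}-4D\alpha-\frac{12D}{h\sqrt B}-8h\Big)-o(t).$$
Choose $D$ large and $h$ small, and then $\alpha$ small and $B_0$ large, all depending only on $\sigma$. This proves (5) with $\kappa_\infty$.

**The constant $\kappa_B$.** Independently thin $\Pi$ to a Poisson process $\Pi'$ of intensity $\min(Bf/g,B)$. Then $\mathbb E\Pi'(R)\ge(1-\alpha)BA$.

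Fix $0\le v\le(1-1/B)/\sqrt3$. For a relevant batch $b$, let $k_b$ count its members in $\Pi'$ with $c_i/\ell\le v$. Any two such members differ by a vector in the hexagon $\{|y_1|,|y_2|,|y_1+y_2|\le v\}$, which has area $3v^2$. Counting all ordered pairs of $\Pi'$ with such a difference gives
$$\mathbb E\sum_bk_b(k_b-1)\le3v^2B^2A .$$
Since $k\le1+\sqrt{k(k-1)}$ for integers $k\ge0$, Cauchy–Schwarz and (6) give
$$\mathbb E\sum_bk_b\le(1+2\alpha)(A+\sqrt3\,vBA)+o(t).$$

For small $\delta$, a completed request in $\Pi'$ whose batch is not relevant has $c_i/\ell>1$. The expected number of completed requests in $\Pi'$ with $c_i/\ell>v$ is therefore at least
$$BA\big(1-1/B-\sqrt3\,v-3\alpha\big)-o(t),$$
uniformly in $v$. Integrating over $v$ proves (5) with $\kappa_B$, provided $3\alpha\le\sigma$. ∎

### A.2 Proof of Lemma 5.5

**Parameters.** Write $P_r=\Pr(2^{r-1}<X\le2^r)$. Choose $L=2^{r_0}$ so that $F(L)>0$ and
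$$\sum_{r>r_0}2^{(2+\gamma)r}P_r\le\zeta,\qquad 2\sum_{r>r_0}2^{-\gamma r}\le\zeta .$$
By (1), choose $J$ with $S^2\le\Lambda+\zeta$ and $L/J\le\zeta$. Each $n_j$ has order $1/\delta$, and $\Delta_j\to m/p_j$. We can thus fix $M$ so that $\sum_jL/\tau_j\le\zeta\delta$. The parameters $\zeta,L,J,M$ stay fixed in the limit, and $o(\cdot)$ terms may depend on them.

To avoid start-up terms, the policy fills the strips at time 0 with dummy requests, as if the arrivals and the scan had already been running. It treats them as real requests, idling when necessary.

**Cells.** Consider one block and omit its index. Each strip is emptied once in the role of $i$ and once in the role of $i-1$ during a period of $n$ steps. The second event follows the first by $(n+1)/3$ steps, and the remaining gap is $(2n-1)/3$ steps.

Call the requests collected in one step a *cell*. Cells correspond to disjoint deterministic regions of the plane, so they are independent. The number $N$ of requests in a cell is Poisson with mean $\lambda(p/n)n\Delta=(1+\eta)B$. By Chebyshev's inequality,
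$$q:=\Pr(N<B)\le2B^{-1/3}.$$

A cell is *regular* if $i\ge2$. Let $N'$ be the number of requests that a cell sends to the pool. For a regular cell, $N'/B=(N/B-1)+\mathbf 1\{N<B\}$, so $\mathbb E(N'/B)^2=o(1)$. For each of the two other cells in a period, $\mathbb E(N'/B)^2\le5$. Hence the average $\omega$ of $\mathbb E(N'/B)^2$ over a period is $o(1)$.

**Waiting in strips and pools.** The mean wait in a strip is
$$\frac\Delta{2n}\Big[\Big(\frac{n+1}3\Big)^2+\Big(\frac{2n-1}3\Big)^2\Big]\le\frac5{18}n\Delta .$$
Averaging over blocks gives at most
$$\frac5{18}\cdot\frac{(1+\eta)m}\rho\sum_jn_j=\frac{25S^2+o(1)}{108(1-5\zeta)\delta}. \tag{7}$$

At most a fraction $\sqrt\omega$ of a block's requests enter its pool, where they wait at most $\tau_j=O(1/\delta)$. This adds $o(1/\delta)$. The dyadic pools add at most $\sum_rP_r\tau'_r\le\zeta/\delta$.

**Work sent to the server.** Define the *rounded size* of a request in a regular cell with index $i$ to be $x_i$. For other requests, it is the true size. By (2), the work sent to the server is dominated by the following streams.

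- The *main stream* of a block releases $Y_s=x_i\mathbf 1\{N\ge B\}$ at a regular step, and $Y_s=0$ otherwise.
- The *pool stream* of a block releases, at each flush, $L$ plus $1/B$ times the total rounded size in the pool.
- *Dyadic stream* $r$ releases, at each flush, $2^r$ plus $1/B$ times the total size in its pool.
- The *singles stream* releases each size larger than $K$ on arrival.

Together, the two streams of a block charge each request $1/B$ of its rounded size, plus $L$ per flush.

We next bound the cost of rounding. Put $h=p/n$. Rounding to the top of a request's own strip costs
$$\sum_{i=1}^{n-1}\int_{x_{i-1}}^{x_i}(x_i-x)\,dF(x)=\sum_{i=1}^{n-1}\int_{x_{i-1}}^{x_i}\big(F(y)-F(x_{i-1})\big)\,dy .$$
For almost every offset $\xi$, this is at most
$$h\int_I\operatorname{frac}\Big(\frac{F(y)-F(\inf I)}h-\xi\Big)\,dy .$$
The last expression has average $h|I|/2$ over $\xi\in(0,1)$. Choose an offset for which the rounding cost is at most this average.

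A fraction $(n+1)/(3n)$ of each strip's requests are collected with the strip above. Rounding these up one more strip costs at most $\frac{n+1}{3n}h|I|$. Summed over blocks, the mean rounding cost per arrival is thus at most
$$\sum_j\Big(\frac56+\frac1{3n_j}\Big)\frac{p_jL}{Jn_j}\le(1-5\zeta+o(1))\,m\delta. \tag{8}$$

**Allocating the server's rate.** Give each block stream and each dyadic stream its mean work rate plus a spare rate $\nu$. Use $\nu=\zeta\delta/(2J)$ for block streams and $\nu=\delta2^{-\gamma r}$ for dyadic stream $r$. Give the singles stream total rate $\zeta\delta$. By (8), these rates sum to at most
$$\rho+(1-5\zeta+o(1))\delta+\sum_j\frac L{\tau_j}+\zeta\delta+2\delta\sum_{r>r_0}2^{-\gamma r}+\zeta\delta\ \le\ 1-\zeta\delta+o(\delta).$$
This is eventually at most one.

For a stream with allocated rate $c$, let
$$V(t)=\sup_{0\le u\le t}\big\{\text{work released in }[u,t]-c(t-u)\big\}.$$
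The actual workload has the same formula with all the work and $c=1$. It is therefore at most the sum $\bar V(t)$ of the streams' workloads. We bound each of these uniformly in $t$.

*Main streams.* Let $\bar y$ be the average of $\mathbb EY_s$ over a period. Each $\mathbb EY_s-\bar y$ is at most $|I|+2L/n$, and these differences sum to zero over a period. Their sum over any run of consecutive steps is thus at most $n|I|+2L$. Consequently,
$$V(t)\le n|I|+3L+\nu\Delta+\sup_{k\ge0}\Big\{\sum_{\text{last }k\text{ steps}}(Y_s-\mathbb EY_s)-k\nu\Delta\Big\}.$$
The $Y_s$ are independent, lie in $[0,L]$ and have variance at most $L^2q$. Put $\vartheta=\min\{1/L,\ \nu\Delta/(L^2q)\}$. The inequality $e^x\le1+x+x^2$ for $x\le1$ shows that the exponential of $\vartheta$ times the expression in braces is a supermartingale in $k$. By the maximal inequality, the supremum has mean at most
$$1/\vartheta\le L+L^2q/(\nu\Delta)=o(1/\delta).$$
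All main streams together contribute at most $(L/J)\sum_jn_j+o(1/\delta)=(O(\zeta)+o(1))/\delta$.

*Pool streams and dyadic streams.* Each releases i.i.d. amounts $Z$ at a fixed period $\tau$. Kingman's (1962) inequality states that a random walk with i.i.d. increments of mean $-a<0$ and variance $\sigma^2$ has expected supremum at most $\sigma^2/(2a)$. Hence
$$\mathbb EV(t)\le\mathbb EZ+\frac{\operatorname{Var}Z}{2\nu\tau}. \tag{9}$$
For a block pool, $\mathbb EZ\le L+MnL\sqrt\omega$ and $\operatorname{Var}Z\le MnL^2\omega$. Thus (9) is $o(1/\delta)$.

For dyadic pool $r$, we have $\mathbb EZ\le2^r+\tau'_r2^rP_r/m$ and $\operatorname{Var}Z\le\tau'_r4^rP_r/(mB)$. Summing (9) over these pools gives at most
$$2K+\frac2{m\delta}\sum_{r>r_0}2^{(2+\gamma)r}P_r=\frac{O(\zeta)}\delta .$$

*Singles.* If $X$ is bounded, this stream is eventually empty. Otherwise, $B=O(\delta^{-\gamma})$ gives
$$\lambda\mathbb E[X^2;X>K]\le\frac B{mK^\gamma}\,\mathbb E[X^{2+\gamma};X>K]=o(1).$$
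The stream's mean work rate is at most $1/K$ times the left side, so it is $o(\delta)$. The Pollaczek–Khinchine formula bounds its mean workload by
$$\frac{\lambda\mathbb E[X^2;X>K]}{2(\zeta\delta-o(\delta))}=o(1/\delta).$$

Altogether,
$$v:=\sup_t\mathbb E\bar V(t)\le(O(\zeta)+o(1))/\delta .$$

**Time at the server.** A request sent to the server at time $t$ leaves by time $t+\bar V(t)$. By Mecke's formula, we may compute its expected time at the server by adding a request of size $x$, at a fixed arrival time, to the Poisson input.

The added request is sent to the server at one of at most two deterministic times: when its cell is collected, or when its pool is next flushed. A single is sent on arrival. Adding the request increases at most one release, by at most $L+x$, so it increases $\bar V$ by at most $L+x$. Its expected time at the server is therefore at most $2(v+L+x)$. The average over $x$ is $2(v+L+m)$.

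Combining this with (7) and the waiting times in the pools gives
$$\limsup\delta T\le\frac{25(\Lambda+\zeta)}{108(1-5\zeta)}+O(\zeta),$$
which proves the first claim.

**Fixed batch size.** Use no blocks. Let dyadic pool 0 hold the sizes in $(0,1]$, and keep pools $r\ge1$ up to size $K$ and the singles stream. Flush pool $r$ with period $M2^{(1+\gamma)r}/\delta$, and give it spare rate $\delta2^{-\gamma r}/M$. Choose $M$ so that $2\sum_{r\ge0}2^{-\gamma r}\le M/2$.

The allocated rates then total at most $\rho+\delta/2+\zeta\delta<1$. The same estimates for dyadic pools and singles bound both the mean wait in the pools and $v$ by $O(1/\delta)$. Hence $T=O(1/\delta)$. ∎
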